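\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\one}{\mathbf{1}}
\newcommand{\es}[1]{e^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Stabilization of Branching Queueing Networks\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled branching network is a Jackson network in which a finished job may create several new jobs, and a controller influences which ones.
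For fixed and known parameters, Br\'azdil and Kiefer showed that stabilizability is decidable in polynomial time, and that a static randomized controller then achieves some exponential moment of the queue sizes.
We study the game in which an adversary, who sees the whole history, keeps choosing the rates and the production probabilities from finite sets.
Servers cannot be made to idle, and the network may contain cycles.
We prove that some controller is stabilizing against all adversaries if and only if each static adversary can be answered separately.
In that case one deterministic memoryless controller, which does not depend on any rate, gives the total queue size an exponential tail on the scale $1/\eps$.
Here $\eps$ is the slack in the traffic equations, the constants depend only on the production rules, and the order $1/\eps$ cannot be improved.
Deciding the winner is coNP-complete.
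If the adversary chooses only rates and arrivals, and in particular in the original model, the decisions of the controller can be computed in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Queueing networks describe systems in which many servers work in parallel and pass jobs to each other.
In a \emph{Jackson network}~\cite{Jackson}, jobs arrive in a Poisson stream, service times are exponential, and a finished job either moves to a random queue or leaves.
The \emph{controlled branching networks} of Br\'azdil and Kiefer~\cite{BK} add two features of parallel programs: a finished job may be replaced by several jobs, and a \emph{scheduler} selects the distribution of these jobs by choosing an \emph{action}.
The basic question is whether some scheduler makes the network \emph{stable}, in the sense that it returns to the empty state in finite expected time.

The main theorem of~\cite{BK} says that this question is decidable in polynomial time.
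If the answer is yes, one can compute a stabilizing static randomized scheduler under which the total queue size has an exponential moment of some positive order.
That scheduler is obtained from a solution of the \emph{traffic equations}.
It therefore relies on all rates and probabilities being known and constant, and on all nondeterminism being in the hands of the designer.
Once a component is outside the designer's control, static schedulers no longer suffice.

\begin{example}[shared back ends]\label{ex:shared}
A dispatcher $D$ receives jobs at rate~$3$, and the scheduler sends each of them to one of two front ends $F_1,F_2$.
Front end $F_j$ passes its jobs to back end $B_j$, from which they leave.
A third party runs a second dispatcher $D'$, which receives jobs at rate~$2$ and sends each of them to $B_1$ or $B_2$ as it pleases.
The back ends have service rate~$3$, and all other servers have rate~$4$.

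If $D'$ always uses $B_1$, the network is stabilized by sending $5/6$ of the jobs of $D$ to $F_2$, and symmetrically for $B_2$.
Now consider a memoryless scheduler that looks only at $D,F_1,F_2$, such as a static one or ``join the shorter queue''.
If it keeps these three queues stable, it feeds one back end at rate at least $3/2$, and $D'$ can overload that back end.
\end{example}

In this paper we study such situations as \emph{branching queueing games}.
After the scheduler has chosen its actions, an \emph{adversary} chooses their effects, the service rates and the arrival stream from given finite sets.
Fixing these choices once and for all gives an \emph{instance} of the game, which is a network in the sense of~\cite{BK}.
Clearly the scheduler can win only if every instance is stabilizable.
The converse is not clear, because the adversary may react to the queue sizes and switch to another instance whenever the scheduler has committed jobs to some part of the network.

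Our main theorem (Theorem~\ref{thm:main}) proves the converse.
Moreover, the winning scheduler can be taken deterministic, memoryless and independent of the rates and of the arrival stream.
Against every adversary and at all times, it keeps the total queue size of order $1/\eps$, with an exponential tail, where $\eps$ is the slack in the traffic equations.
The constants depend on the production rules and may be very large, but the order in $\eps$ is optimal (Proposition~\ref{prop:order}).
Deciding the winner is coNP-complete (Theorem~\ref{thm:conp}).

The theorem also adds to~\cite{BK} when there is no adversary.
There it gives a single deterministic scheduler, with decisions computable in polynomial time, that works for all rates for which any scheduler works, and it gives an exponential moment whose order is proportional to~$\eps$.

\smallskip\noindent
\emph{Related work.}
The classical schedulers that need no arrival rates are backpressure~\cite{TE} and maximum pressure~\cite{DL}; see~\cite{LJA} for adversarial arrivals and link rates.
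They hold a job back when serving it would increase a quadratic potential.
In our model a nonempty queue is always served, and the adversary may direct its output.
For acyclic networks without branching or adversary, Xie and Jin~\cite{XJ} give stabilizing policies that use neither arrival nor service rates; these combine routing with preemptive sequencing or with holding.
Liang and Modiano~\cite{LiangM} show that backpressure can fail when some nodes are uncontrollable, and design algorithms for nodes that follow a fixed unknown policy.
Liu and Modiano~\cite{LiuM} allow malicious nodes and obtain rate stability, that is, sublinear growth of the queues.
Hardness results for routing under uncertain demands appear in~\cite{COSS}.

Our proof uses several known ideas.
Acting greedily for the gradient of a function with suitable boundary behaviour is the principle of Meyn's $h$-MaxWeight policies~\cite{Meyn}.
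Test functions adapted to fixed oblique directions on the faces of a domain are constructed in~\cite{DI}, and piecewise linear Lyapunov functions for networks in~\cite{DM,BK}.
The fixed-point equation $v=G(v)$ of Section~\ref{sec:prices}, its static optimal strategies and its linear program in the one-player case are those of Etessami, Wojtczak and Yannakakis~\cite{EWY}; we reprove the part that we need.
The new ingredient is a convex function whose gradient satisfies \emph{min--max} conditions on all faces of the orthant, although the set of gradients allowed by these conditions need not be convex.

\section{Preliminaries}\label{sec:prel}

\emph{Vectors.}
We write $[n]=\{1,\dots,n\}$, $S+k=S\cup\{k\}$ and $t^+=\max\{t,0\}$.
The $i$th unit vector is $\es i$, with $\es0=0$, and $\one$ is the all-ones vector.
Vectors are compared componentwise, $w_S$ is the restriction of $w$ to $S\subseteq[n]$, and $\norm{w}=\sum_i|w_i|$.
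Lipschitz constants refer to the maximum norm $\norm{\cdot}_\infty$.
The right and left partial derivatives are $\partial_i^+$ and $\partial_i^-$.

\smallskip\noindent
\emph{Piecewise linear functions.}
A function on a polyhedron is \emph{piecewise linear (PL)} if it is continuous and agrees at each point with one of finitely many rational affine functions, its pieces.
It is then affine on each cell of a finite arrangement of hyperplanes, and a common Lipschitz constant of the pieces is a Lipschitz constant of the function.
Sums, maxima, minima and compositions of PL functions are PL.

\smallskip\noindent
\emph{Games.}
Let $n,K\ge1$.
A \emph{production function} $P$ is a rational probability distribution on $\{r\in\N^n:\norm r\le K\}$, and $A_P$ denotes its mean.
An \emph{arena} $\Ar$ consists of $n$, $K$, disjoint finite nonempty action sets $\Sigma_1,\dots,\Sigma_n$, and a finite nonempty set $\Gamma_\xi$ of production functions for each action~$\xi$.
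The arena is \emph{simple} if every $\Gamma_\xi$ is a singleton.
A \emph{load} consists of positive rational rates $\mu_0,\mu_1,\dots,\mu_n$ and a production function $P_0$ with nonzero mean; we put $\alpha=\mu_0A_{P_0}$.
A \emph{branching queueing game} is a pair $(\Ar,\Lo)$, where $\Lo$ is a finite nonempty set of loads.
Let $\bmu$ be the maximum of $\mu_0+\dots+\mu_n$ over $\Lo$.
All sets are listed explicitly, with numbers in binary.

The state is the vector $x\in\N^n$ of queue sizes, initially $0$.
Play proceeds in epochs.
First the \emph{scheduler} picks $\xi_i\in\Sigma_i$ for every $i\in[n]$.
Then the \emph{adversary} picks a load and a $P_i\in\Gamma_{\xi_i}$ for every $i\in[n]$.
Finally, exponential clocks with rates $\mu_i$ run for $i=0$ and for all $i$ with $x_i>0$.
If clock $i$ rings first, the epoch ends in the state $x-\es i+r$, where $r$ is drawn from $P_i$.
Both players may randomize and may depend measurably on the whole history.
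A player is \emph{memoryless} if it uses only the current state (and, for the adversary, the current actions).
We write $x(t)$ for the state at time~$t$.

Given the choices of both players, the \emph{drift} of a function $f$ is
\[
\Delta f(x)=\sum_{i:\ i=0\text{ or }x_i>0}\mu_i\sum_rP_i(r)\bigl(f(x-\es i+r)-f(x)\bigr).
\]
Jumps are bounded, and the number of epochs completed by time $t$ is dominated by a Poisson variable.
Hence Dynkin's formula holds for every $f$ of at most exponential growth: $f(x(t))-\int_0^t\Delta f(x(s))\,ds$ is a martingale, where $\Delta$ uses the choices in force at time~$s$.

\smallskip\noindent
\emph{Instances and slack.}
A \emph{selection} $\tau$ picks some $\tau(\xi)\in\Gamma_\xi$ for every action $\xi$.
An \emph{instance} is a selection together with a load from $\Lo$; it describes a static deterministic adversary.
The controlled branching networks of~\cite{BK} are the games with just one instance.
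A \emph{traffic solution} of an instance is a family of numbers $\lambda_\xi\ge0$ with
\begin{equation}\label{eq:traffic}
\alpha=\sum_{i=1}^n\sum_{\xi\in\Sigma_i}\lambda_\xi\bigl(\es i-A_{\tau(\xi)}\bigr).
\end{equation}
Put $\lambda_i=\sum_{\xi\in\Sigma_i}\lambda_\xi$.
The \emph{slack} of the game is
\[
\eps=\min_{\text{instances}}\ \max_{\text{traffic solutions}}\ \min_{i\in[n]}\ \frac{\mu_i-\lambda_i}{\bmu}\ \le 1,
\]
where $\max\emptyset=-\infty$.
For each instance, the maximum is the value of a linear program.

\section{Results}\label{sec:results}

Let $T$ be the first time at which the process is in $0$ after having left $0$.
Following~\cite{BK}, we call a scheduler \emph{ergodic} against an adversary if $\E[T]<\infty$.
The game is \emph{stabilizable} if some scheduler is ergodic against every adversary.

\begin{theorem}\label{thm:main}
For every arena $\Ar$ there are a deterministic memoryless scheduler $\Theta$ and constants $c,C>0$, all depending only on $\Ar$, with the following properties.
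\begin{enumerate}
\item For every game $(\Ar,\Lo)$ the following are equivalent:
\begin{enumerate}
\item every instance has an (arbitrary) ergodic scheduler;
\item the slack $\eps$ is positive;
\item $\Theta$ is ergodic against every adversary.
\end{enumerate}
\item If $\eps>0$, then under $\Theta$ and any adversary
\[
\E\bigl[\exp(c\,\eps\,\norm{x(t)})\bigr]\le C\qquad\text{for all }t\ge0.
\]
If the adversary is deterministic and memoryless, then $x(t)$ converges in law to a stationary distribution $\pi$, and $\sum_x\exp(c\,\eps\,\norm x)\,\pi(x)\le C$.
\item The decision $\Theta(x)$ is computable from $\Ar$ and $x$.
For simple arenas it is computable in time polynomial in the size of $\Ar$ and the binary length of $x$.
\end{enumerate}
\end{theorem}

In particular, a game is stabilizable if and only if $\eps>0$.
This determines the complexity of the decision problem.

\begin{theorem}\label{thm:conp}
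Stabilizability is decidable in time polynomial in the size of the game and the number of its instances.
In general it is coNP-complete, even for acyclic games with $K=1$ and a single load.
\end{theorem}

Near the stability threshold, memory and knowledge of the rates improve the average queue size by at most a constant factor.
For a scheduler $\Theta'$, let $J(\Theta')$ be the supremum over all adversaries of $\limsup_{t\to\infty}\frac1t\int_0^t\E\norm{x(s)}\,ds$.

\begin{proposition}\label{prop:order}
Fix a game with a single load, except for the arrival rate $\mu_0$, and suppose that it is stabilizable for some $\mu_0$.
Then the supremum $\mu^*$ of such rates is finite.
There are $c',C'>0$ such that, for all $\mu_0<\mu^*$ sufficiently close to $\mu^*$ and all schedulers $\Theta'$,
\[
J(\Theta)\le\frac{C'}{\mu^*-\mu_0}\qquad\text{and}\qquad J(\Theta')\ge\frac{c'}{\mu^*-\mu_0}.
\]
\end{proposition}

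Proposition~\ref{prop:order} is proved in Appendix~\ref{app:order}.
The plan for Theorem~\ref{thm:main} is as follows.
In state $x$, the scheduler assigns a \emph{price} $w_i$ to the jobs in queue $i$ and chooses the actions whose worst-case expected production is cheapest.
In Section~\ref{sec:prices} we turn the traffic equations into an inequality for prices.
This inequality yields a negative drift if the prices meet three requirements: serving a job never raises the expected total price, serving an empty queue would lower it only by a constant, and the price vector is the gradient of a function of~$x$.
In Section~\ref{sec:potential} we construct a convex potential on prices, and in Section~\ref{sec:scheduler} we obtain such prices from it by convex duality.
Section~\ref{sec:complexity} treats the algorithmic claims.

\subsection{Traffic equations and prices}\label{sec:prices}

The implication (c)$\Rightarrow$(a) is trivial.
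The implication (a)$\Rightarrow$(b) is due to~\cite{BK}, and here is a short argument for it.
Given an ergodic scheduler for an instance and $\xi\in\Sigma_i$, let $t_\xi$ be the expected time before $T$ during which queue $i$ is nonempty and $\xi$ is chosen.
Put $\lambda_\xi=\mu_it_\xi/\E[T]$.
Since $\E[T]<\infty$ and rates and jumps are bounded, Dynkin's formula applies to $f(x)=x$ at time $T$.
As $x(T)=x(0)$, it gives~\eqref{eq:traffic}.
The process spends a positive time in $0$, so $\lambda_i<\mu_i$ for all~$i$.

For the remaining implication, define maps $F$ and $G$ on $[0,\infty]^n$, with $0\cdot\infty=0$, by
\[
F_i(w)=\min_{\xi\in\Sigma_i}\ \max_{P\in\Gamma_\xi}A_P\cdot w,\qquad G(w)=\one+F(w).
\]
The map $F$ is monotone and positively homogeneous.
This gives a comparison principle.

\begin{lemma}\label{lem:compare}
Let $Z\subseteq[n]$, $s\ge0$ and $u,u'\in[0,\infty]^n$.
Suppose that $u_i\le u_i'$ for $i\notin Z$, and that $u_i<\infty$, $u_i\le G_i(u)+s$ and $u_i'\ge G_i(u')+s$ for $i\in Z$.
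Then $u\le u'$.
\end{lemma}
\begin{proof}
We have $u_i'\ge1$ on $Z$.
Suppose that $\theta=\max_{i\in Z}u_i/u_i'$ exceeds $1$ and is attained at $k$.
Then $u_k'$ is finite and $u\le\theta u'$, so
$u_k\le1+s+\theta F_k(u')<\theta\,(G_k(u')+s)\le\theta u_k'=u_k$, a contradiction.
\end{proof}

From some queues the adversary may be able to force an infinite expected number of descendants.
The next lemma, proved in Appendix~\ref{app:reduce}, removes these queues.

\begin{lemma}\label{lem:reduce}
From an arena one can compute, in polynomial time if it is simple, a set $I\subseteq[n]$ with the following properties.
Call an action of a queue outside $I$ \emph{safe} if none of its production functions can create a job in $I$.
\begin{enumerate}
\item Every queue outside $I$ has a safe action.
For the \emph{reduced arena}, formed by these queues and their safe actions, the map $G$ has a finite fixed point $v$.
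\item Let $\eps>0$.
Then for every load in $\Lo$ we have $\alpha_I=0$, and every finite price vector $w$ of the reduced arena with $w\ge F(w)$ satisfies
\begin{equation}\label{eq:price}
\alpha\cdot w\le\sum_{i\notin I}(\mu_i-\eps\bmu)\bigl(w_i-F_i(w)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

If $I=[n]$, no game on the arena has positive slack, and any $\Theta$ will do.
Otherwise $\Theta$ will use safe actions outside $I$, use fixed actions in $I$, and ignore the sizes of the queues in $I$.
If $\eps>0$, these queues then stay empty.
So \emph{from now on we work in the reduced arena}, and we call its queues $1,\dots,n$ again.
For $w\in\Rp^n$ we define the \emph{surplus}
\[
y(w)=w-G(w).
\]
Note that $y(\theta v)=(\theta-1)\one$ for $\theta\ge0$.

\subsection{A convex potential on prices}\label{sec:potential}

We want a convex function of $w$ whose slope in direction $i$ reflects the sign of $y_i(w)$.
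We build it by induction on the set of coordinates that are held fixed.
The next two lemmas are proved in Appendices~\ref{app:path} and~\ref{app:convexify}.

\begin{lemma}\label{lem:path}
One can compute in polynomial time an integer $L\ge1$ such that the following holds for all $S\subseteq[n]$.
For $p\in\Rp^S$ and $s\ge0$ there is a unique $u=R^S(p,s)\in\Rp^n$ with $u_S=p$ and $y_i(u)=s$ for all $i\notin S$.
The map $R^S$ is PL and $L$-Lipschitz in $p$.
For $k\notin S$, the slopes of $R_k^S(p,\cdot)$ lie in $[1,L]$.
\end{lemma}

For $k\notin S$ and $s<0$ put $R^S_k(p,s)=R^S_k(p,0)+Ls$.
Then $R_k^S(p,\cdot)$ is an increasing bijection of $\R$.
Define the \emph{level} $s_k^S(w)$ and the \emph{top level} $\rho^S(w)$ by
\[
R_k^S\bigl(w_S,s_k^S(w)\bigr)=w_k,\qquad\rho^S(w)=\max_{k\notin S}s_k^S(w).
\]
The function $s^S_k$ is PL and $2L$-Lipschitz.
It depends only on $w_S$ and $w_k$, and its slopes in $w_k$ lie in $[1/L,1]$.
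It need not be convex, which the following lemma allows us to repair.

\begin{lemma}\label{lem:convexify}
Let $S\subseteq[n]$.
\begin{enumerate}
\item There is a PL function $Q$ on $\Rp^S\times\R$ such that $Q(p,0)=0$, all slopes of $Q(p,\cdot)$ are at least $1$, and $Q(w_S,s^S_k(w))$ is convex in $w_k$ for every $k\notin S$.
\item Let $f$ be a PL function on $\Rp^n$ that is convex in each variable $w_i$ with $i\notin S$.
Then there is a PL function $D$ on $\Rp^S$ such that $f(w)+D(w_S)$ is convex on $\Rp^n$.
\end{enumerate}
\end{lemma}

The following proposition is the main step of the proof.

\begin{proposition}\label{prop:potential}
For every $S\subseteq[n]$, with complement $Z$, there is a PL function $\Psi_S:\Rp^n\to\Rp$ such that for all $w$ and all $i\in Z$:
\begin{enumerate}
\item[\textup{(P1)}] $\Psi_S$ is convex in $w_Z$ when $w_S$ is fixed;
\item[\textup{(P2)}] $\Psi_S(w)\ge\sum_{j\in Z}\bigl(w_j-R^S_j(w_S,0)\bigr)^+$, and $\Psi_S(w)=0$ if $w\le R^S(w_S,0)$;
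\item[\textup{(P3)}] if $y_i(w)<0$, then $\partial_i^+\Psi_S(w)=0$;
\item[\textup{(P4)}] if $y_i(w)>0$ and $y_j(w)\ge0$ for all $j\in Z$, then $\partial_i^-\Psi_S(w)\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|Z|$, starting from $\Psi_{[n]}=0$.
Let $Z\ne\emptyset$, and abbreviate $p=w_S$, $R=R^S$, $s_k=s_k^S(w)$ and $\rho=\rho^S(w)$.
Take $Q$ from Lemma~\ref{lem:convexify}(1).
For $k\in Z$, property (P1) of $\Psi_{S+k}$ and Lemma~\ref{lem:convexify}(2) give a PL function $D_k$ such that $\Psi_{S+k}(w)+D_k(p,w_k)$ is convex.
Put
\[
B_k(w)=\Psi_{S+k}(w)+D_k(p,w_k)-D_k\bigl(p,R_k(p,0)\bigr).
\]
Let the integer $\Lambda\ge1$ be a Lipschitz constant of all $B_k$, let $M=3nL^2\Lambda$, and define
\begin{equation}\label{eq:Psi}
\psi_k(w)=M\,Q(p,s_k)+B_k(w),\qquad
\Psi_S(w)=\max\Bigl\{0,\ \max_{k\in Z}\psi_k(w)\Bigr\}.
\end{equation}
This function is PL.
Each $\psi_k$ is convex in $w_Z$, so (P1) holds.

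We first bound $B_k$.
Define $w'$ by $w'_S=p$, $w_k'=R_k(p,0)$ and $w_j'=\min\{w_j,R_j(p,0)\}$ for the other~$j$.
By uniqueness, $R^{S+k}(w'_{S+k},0)=R(p,0)\ge w'$.
So $B_k(w')=0$ by (P2) for $S+k$.
Since $\norm{w-w'}_\infty\le L\max\{\rho,|s_k|\}$, we obtain
\begin{equation}\label{eq:B}
|B_k(w)|\le\Lambda L\max\{\rho,|s_k|\}.
\end{equation}
Call $k$ \emph{active} at $w$ if $\psi_k(w)=\Psi_S(w)$.
We prove (P2) together with the following claim:
\begin{equation}\label{eq:active}
\text{if $k$ is active at $w$, then }y_k(w)\ge0.
\end{equation}

\emph{Case $\rho\le0$.}
This is the case $w\le R(p,0)$.
By~\eqref{eq:B} we have $\psi_k(w)\le-(M-\Lambda L)|s_k|$.
So $\Psi_S(w)=0$, and an active $k$ has $s_k=0$.
For such $k$, monotonicity of $G$ gives $y_k(w)\ge R_k(p,0)-G_k(R(p,0))=0$.

\emph{Case $\rho>0$.}
Choose $j\in Z$ with $s_j=\rho$.
By~\eqref{eq:B} we have $\psi_j(w)\ge(M-\Lambda L)\rho\ge nL\rho$.
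Every term of the sum in (P2) is at most $L\rho$, so (P2) holds.
Let $k\in Z$ and $d=\rho-s_k\ge0$.
If $Ld\ge\rho$, then $\max\{\rho,|s_k|\}\le\max\{\rho,d\}\le Ld$, and hence
\[
\psi_j(w)-\psi_k(w)\ge Md-2\Lambda L^2d>0.
\]
So an active $k$ has $Ld<\rho$.
Since $w\le R(p,\rho)$, it satisfies
\[
y_k(w)\ge R_k(p,s_k)-G_k\bigl(R(p,\rho)\bigr)=R_k(p,s_k)-R_k(p,\rho)+\rho\ge\rho-Ld>0.
\]
This proves (P2) and~\eqref{eq:active}.

A one-sided derivative of the maximum in~\eqref{eq:Psi} equals the same derivative of one of the terms that attain it.
For $k\ne i$, the term $\psi_k$ depends on $w_i$ only through $\Psi_{S+k}$.
If $y_i(w)<0$, then $i$ is not active by~\eqref{eq:active}, and (P3) follows from (P3) for the sets $S+k$.

Finally, assume the hypothesis of (P4).
Lemma~\ref{lem:compare} gives $w\ge R(p,0)$, and equality is excluded by $y_i(w)>0$.
So $\Psi_S(w)>0$ by (P2), and the term $0$ does not attain the maximum.
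For $k\ne i$ we have $\partial_i^-\psi_k(w)\ge1$ by (P4) for $S+k$.
Also $\partial_i^-\psi_i(w)\ge M/L-\Lambda\ge1$.
This proves (P4).
\end{proof}

\subsection{The scheduler}\label{sec:scheduler}

We have $R^\emptyset(0)=v$.
Define the convex PL function
\[
\Phi(w)=2\Psi_\emptyset(w)-\sum_{i=1}^n(w_i-v_i)+\norm v+1.
\]
By (P2), $\Phi(w)\ge\norm{w-v}+\norm v+1>\norm w$.
With $\kappa=2(K+1)^2$, put
\[
H(w)=\frac\kappa2\bigl(\norm w_2^2+\Phi(w)^2\bigr),\qquad
U(x)=1+H(v)+\max_{w\in\Rp^n}\bigl(x\cdot w-H(w)\bigr).
\]
The function $H$ is $\kappa$-strongly convex, so the maximum is attained at a unique point $w(x)$.
This is our price vector, and $U$ is our Lyapunov function.
Both depend only on the arena.

\begin{lemma}\label{lem:prices}
Let $x,x'\in\N^n$, $w=w(x)$ and $z=w-F(w)=\one+y(w)$.
\begin{enumerate}
\item We have $z\ge\one$, and $z_i=1$ whenever $x_i=0$.
\item We have $U(x')\le U(x)+(x'-x)\cdot w+\norm{x'-x}_2^2/(2\kappa)$.
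\item Each of $\sqrt{U(x)}$, $\norm w$ and $\norm z$ lies between two positive multiples of $1+\norm x$, with factors that depend only on the arena.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Optimality of $w$ gives
\begin{equation}\label{eq:opt}
x_i\le\kappa\bigl(w_i+\Phi(w)\,\partial_i^+\Phi(w)\bigr),\qquad
x_i\ge\kappa\bigl(w_i+\Phi(w)\,\partial_i^-\Phi(w)\bigr)\ \text{ if }w_i>0.
\end{equation}
If $y_i(w)<0$, then $\partial_i^+\Phi(w)=-1$ by (P3), and so $x_i\le\kappa(w_i-\Phi(w))<0$, which is impossible.
Thus $y(w)\ge0$, and in particular $w\ge\one$.
If $y_i(w)>0$, then $\partial_i^-\Phi(w)\ge1$ by (P4), and so $x_i>0$.

2. By strong convexity, $x\cdot w'-H(w')\le x\cdot w-H(w)-\frac\kappa2\norm{w'-w}_2^2$ for all $w'\ge0$.
Add $(x'-x)\cdot w'$ to both sides and maximize over $w'$.

3. The value $H(w')$ lies between $\frac\kappa2\norm{w'}_2^2$ and a constant times $(1+\norm{w'})^2$.
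Together with $U(x)\ge1+x\cdot v\ge1$, this gives both bounds on $U$.
Comparing $w$ with $v$ gives
\begin{equation}\label{eq:box}
\tfrac\kappa2\norm w_2^2\le x\cdot w+H(v),
\end{equation}
which bounds $\norm w$ from above.
Since $\Phi$ is Lipschitz and $w\ge\one$, the first inequality in~\eqref{eq:opt} bounds $1+\norm x$ by a constant times $\norm w$.
Finally $z\le w\le\norm z_\infty v$, where the second inequality is Lemma~\ref{lem:compare} with $Z=[n]$ and $s=\norm z_\infty-1$.
\end{proof}

In Section~\ref{sec:complexity} we fix a deterministic algorithm that computes a rational vector $\tilde w(x)$ with $\norm{\tilde w(x)-w(x)}_\infty\le1/(8K)$.
The scheduler $\Theta$ is defined as follows:
\begin{center}
in state $x$, choose for each queue $i$ the first $\xi\in\Sigma_i$ that minimizes $\displaystyle\max_{P\in\Gamma_\xi}A_P\cdot\tilde w(x)$.
\end{center}

\begin{lemma}\label{lem:drift}
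There is $c_1>0$, depending only on the arena, such that the following holds if $\eps>0$.
Under $\Theta$, for every state $x$ and every choice of the adversary,
\begin{align}
\sum_rP_i(r)\,U(x-\es i+r)&\le U(x)-\tfrac12\qquad\text{whenever }x_i>0,\label{eq:service}\\
\Delta U(x)&\le\bmu\,\bigl(1-c_1\eps\norm x\bigr).\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Let $w$ and $z$ be as in Lemma~\ref{lem:prices}.
Since $\norm{A_P}\le K$, replacing $\tilde w(x)$ by $w$ changes each product with $A_P$ by at most $1/8$.
Hence $A_{P_i}\cdot w\le F_i(w)+\frac14$ for $i\in[n]$.
For a single transition, the quadratic term in Lemma~\ref{lem:prices}(2) is at most $\frac14$.
So the expected change of $U$ when queue $i$ fires is at most $\frac12-z_i$, which gives~\eqref{eq:service}.
Further,
\begin{align*}
\Delta U(x)&\le\alpha\cdot w+\frac{\mu_0}4+\sum_{i:\,x_i>0}\mu_i\bigl(\tfrac12-z_i\bigr)\\
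&\le\alpha\cdot w-\sum_{i=1}^n\mu_iz_i+\bmu&&\text{as $z_i=1$ when $x_i=0$}\\
&\le\bmu\,\bigl(1-\eps\norm z\bigr)&&\text{by~\eqref{eq:price}, as $z\ge0$.}
\end{align*}
Now~\eqref{eq:drift} follows from Lemma~\ref{lem:prices}(3).
\end{proof}

Inequality~\eqref{eq:drift} drives the process into a finite set, and~\eqref{eq:service} prevents the adversary from keeping it away from $0$.
The implication (b)$\Rightarrow$(c) and part~2 of Theorem~\ref{thm:main} now follow by Foster--Lyapunov arguments, which we give in Appendix~\ref{app:stability}.

\subsection{Complexity}\label{sec:complexity}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:main}]
All functions in Section~\ref{sec:potential} are given by formulas of linear arithmetic with rational coefficients.
By quantifier elimination, their pieces and Lipschitz constants are computable.
So $H$ can be evaluated exactly.

We use the ellipsoid method in the following form~\cite[Section~4.3]{GLS}.
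A convex Lipschitz function on a box $[0,B]^n$, given by an evaluation oracle, can be minimized up to a fixed additive error by a deterministic algorithm, in oracle time polynomial in $n$ and the logarithms of $B$ and of the Lipschitz constant.
Apply this to $H(w)-x\cdot w$, with error $1/64$, on a box that contains $w(x)$ by~\eqref{eq:box}.
By strong convexity the result $\tilde w(x)$ satisfies $\norm{\tilde w(x)-w(x)}_2^2\le1/(32\kappa)\le1/(8K)^2$, as required.

Now let the arena be simple.
It remains to choose $\Psi_\emptyset$ so that it can be evaluated in polynomial time and has a Lipschitz constant of polynomial binary length.
For $s\ge0$, the conditions $u\ge0$, $u_S=p$ and $y_i(u)\le s$ for $i\notin S$ now form a system of linear constraints in $(p,s,u)$.
By Lemma~\ref{lem:compare}, $R^S(p,s)$ is its greatest solution $u$.
So $R^S$ is concave, $v=R^\emptyset(0)$ is computable by linear programming, and so is $(s_k^S(w))^+$: add the constraint $u_k\ge w_k$ and minimize $s\ge0$.
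The extension of $R_k^S$ to all real $s$ equals
\[
\sup_{t\ge s^+}\bigl(R_k^S(p,t)-L(t-s)\bigr),
\]
so it is concave too.
Hence the epigraph $\{(w,s):w_k\le R_k^S(w_S,s)\}$ of $s_k^S$ is convex.

For $m=n-|S|\ge1$ put $\Lambda_m=(7nL^3)^m$, with $\Lambda_0=1$, and $M_m=3nL^2\Lambda_{m-1}$, and define
\[
\Psi_S=\max\Bigl\{0,\ \max_{k\notin S}\bigl(M_m\,s_k^S+\Psi_{S+k}\bigr)\Bigr\}.
\]
By induction, $\Psi_S$ is convex in all variables and $\Lambda_m$-Lipschitz.
So this is a valid case of~\eqref{eq:Psi}, with $Q(p,s)=s$, $D_k=0$ and $\Lambda=\Lambda_{m-1}$.
We know that $\Psi_S(w)=0$ if $\rho^S(w)\le0$.
We claim that
\begin{equation}\label{eq:greedy}
\Psi_S(w)=M_m\rho+\Psi_{S+j}(w)\qquad\text{if }\rho:=\rho^S(w)=s_j^S(w)>0.
\end{equation}
Given this, $\Psi_\emptyset(w)$ is evaluated by solving at most $n^2$ linear programs.

We prove~\eqref{eq:greedy} by induction on $m$; the case $m=1$ is clear.
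Let $k\notin S+j$, $d=\rho-s_k^S(w)$ and $u=R^S(w_S,\rho)$.
Obtain $w'$ from $w$ by raising $w_k$ to $u_k$, so that $\norm{w-w'}_\infty\le Ld$.
Then $w'\le u$, with equality on $S+j+k$.
By uniqueness $R^{S+k}(w'_{S+k},\rho)=u$, and hence $\rho^{S+k}(w')=s_j^{S+k}(w')=\rho$.
The same holds with $j$ and $k$ exchanged.
The induction hypothesis gives
\[
\Psi_{S+k}(w')=M_{m-1}\rho+\Psi_{S+j+k}(w')=\Psi_{S+j}(w').
\]
Therefore $\psi_j(w)-\psi_k(w)\ge M_md-2\Lambda_{m-1}Ld\ge0$, which proves~\eqref{eq:greedy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
By Theorem~\ref{thm:main}, a game fails to be stabilizable if and only if some instance has no traffic solution with $\lambda_i<\mu_i$ for all $i$.
One linear program tests this for a given instance.
This gives the first claim and membership in coNP.

For hardness, take a CNF formula with $m\ge1$ nonempty clauses.
Create a queue for each literal and one \emph{overflow} queue.
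These have rate $m$ and produce nothing.
Create an \emph{entry} queue of rate $m+1$ for each clause, and one for each pair $\{X,\neg X\}$, where $X$ is a variable.
Single jobs arrive at rate $1$ at each clause queue and at rate $m$ at each pair queue.
An entry queue has two actions.
The first sends the job to the overflow queue.
The second sends it to a literal of the clause or pair, chosen by the adversary.

Fix a selection, and let $d_\ell$ be the total arrival rate of the entry queues for which it picks the literal $\ell$.
To keep the flow into $\ell$ below $m$ when $d_\ell\ge m$, the scheduler must divert more than $d_\ell-m$ to the overflow queue, and any such amount suffices.
So the instance has a traffic solution with all $\lambda_i<\mu_i$ if and only if $\sum_\ell(d_\ell-m)^+<m$.
Regard the literals picked at the pair queues as true.
A false literal has $d_\ell\le m$.
For a true literal, $d_\ell-m$ is the number of clauses that pick it.
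So the sum counts the clauses that pick a true literal, and some selection makes it reach $m$ exactly when the formula is satisfiable.
Hence the game is stabilizable if and only if the formula is unsatisfiable.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The traffic equations of the instances decide stabilizability even when part of a branching network is run by an adaptive adversary.
Static schedulers are too weak for this task, but one deterministic memoryless scheduler per arena is enough for all rates, and its queue sizes have the optimal order in the slack.

Two questions remain open.
Our constants grow quickly with the arena, and we have not tried to optimize them; how small can they be?
And for arenas that are not simple, can the prices of Lemma~\ref{lem:prices} be chosen so that they are computable in polynomial time once $I$ and $v$ are given?

\appendix
\section{Proofs}

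\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Here we work in the original arena.
For a selection $\tau$ put $G_i^\tau(w)=1+\min_{\xi\in\Sigma_i}A_{\tau(\xi)}\cdot w$.
This is the map $G$ of a simple arena, so Lemma~\ref{lem:compare} applies to it.
The iterates $(G^\tau)^m(0)$ are finite and increase to a fixed point $v^\tau\in[1,\infty]^n$, which is the least $u$ with $G^\tau(u)\le u$.
Each iterate satisfies $u\le G^\tau(u)$, and by Lemma~\ref{lem:compare} every finite $u$ with this property is at most $v^\tau$.
Hence
\[
v_i^\tau=\sup\{u_i:u\in\Rp^n,\ u\le G^\tau(u)\},
\]
which is a linear program.
Let $I(\tau)=\{i:v_i^\tau=\infty\}$.
Choose $\tau^*$ with $|I(\tau^*)|$ maximal, and put $I=I(\tau^*)$.
A simple arena has only one selection, so the algorithmic claim follows.

Call $\tau$ \emph{compatible} if it agrees with $\tau^*$ on the actions of the queues in $I$.
We show that then $I(\tau)=I$.
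Choose $\theta\ge1$ with $\theta\ge v_i^{\tau^*}$ for all $i\notin I$.
Put $u_i=\theta v_i^\tau$ for $i\in I$ and $u_i=v_i^{\tau^*}$ otherwise.
Then $u\le\theta v^\tau$ and $u\le v^{\tau^*}$.
The first inequality gives $G_i^{\tau^*}(u)=G_i^\tau(u)\le\theta v_i^\tau=u_i$ for $i\in I$.
The second gives $G_i^{\tau^*}(u)\le u_i$ for $i\notin I$.
Thus $v^{\tau^*}\le u$, so $I\subseteq I(\tau)$, and equality holds by maximality.

\smallskip\noindent
\emph{Part 1.}
Choose a compatible $\tau$ that maximizes $\sum_{i\notin I}v_i^\tau$.
Let $\tau'$ be a compatible selection that maximizes $A_{\tau'(\xi)}\cdot v^\tau$ for every action $\xi$ of a queue outside $I$.
For $i\notin I$ we have $v_i^\tau\le G_i(v^\tau)=G_i^{\tau'}(v^\tau)$.
Lemma~\ref{lem:compare}, applied to $G^{\tau'}$ with $Z=[n]\setminus I$, gives $v^\tau\le v^{\tau'}$.
By the choice of $\tau$ these vectors are equal.
So $v_i^\tau=G_i^{\tau'}(v^\tau)=G_i(v^\tau)$ for $i\notin I$.
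For an action $\xi$ of such a queue, $\max_{P\in\Gamma_\xi}A_P\cdot v^\tau$ is finite exactly when $\xi$ is safe.
Hence the minimum in $G_i(v^\tau)$ is attained at a safe action, and we can take for $v$ the restriction of $v^\tau$ to $[n]\setminus I$.

\smallskip\noindent
\emph{Part 2.}
Fix a load and a vector $w$ as in the statement (the zero vector qualifies), and extend $w$ by zeros on $I$.
Choose a compatible $\tau$ as follows.
For a safe action it maximizes $A_{\tau(\xi)}\cdot w$.
For every other action of a queue outside $I$, it picks a production function that can create a job in $I$.
The resulting instance has a traffic solution with $\lambda_i\le\mu_i-\eps\bmu$ for all $i$.
Multiplying~\eqref{eq:traffic} by $u^m=(G^\tau)^m(0)$ gives
\[
\alpha\cdot u^m+\sum_i\sum_{\xi\in\Sigma_i}\lambda_\xi\bigl(1+A_{\tau(\xi)}\cdot u^m-u_i^m\bigr)=\sum_\xi\lambda_\xi.
\]
All terms on the left are nonnegative, because $u^m\le G^\tau(u^m)$.
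As $m\to\infty$, the coordinate $u^m_i$ tends to infinity for $i\in I$ and stays bounded otherwise.
Hence $\alpha_I=0$, and $\lambda_\xi=0$ for the actions of queues outside $I$ that are not safe.

Now multiply~\eqref{eq:traffic} by $w$.
The actions of the queues in $I$ contribute at most $0$.
A safe action $\xi\in\Sigma_i$ contributes at most $\lambda_\xi(w_i-F_i(w))$, where $F$ belongs to the reduced arena.
Since $w_i-F_i(w)\ge0$, inequality~\eqref{eq:price} follows.\qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $Z=[n]\setminus S$, and choose $\theta\ge1+s$ with $\theta v_S\ge p$.
Consider the monotone map that replaces $u_S$ by $p$ and $u_i$ by $G_i(u)+s$ for $i\in Z$.
It maps the box $[0,\theta v]$ into itself, because $G_i(\theta v)+s=\theta v_i-(\theta-1-s)$.
So it has a fixed point by Tarski's theorem.
By Lemma~\ref{lem:compare}, the fixed point is unique in $\Rp^n$ and nondecreasing in $s$.
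From $R^S_k=G_k(R^S)+s$ it follows that $R_k^S(p,s')-R^S_k(p,s)\ge s'-s$ for $k\in Z$ and $s'\ge s$.
The map $R^S$ is locally bounded and has a closed graph, so it is continuous.

At every $(p,s)$, the column vector $u=R^S(p,s)$ satisfies
\[
u_Z=(1+s)\one+A_{ZZ}\,u_Z+A_{ZS}\,p
\]
for a matrix $A$ whose rows are means of production functions of the arena.
Since $u_Z>0$ and $A_{ZZ}u_Z<u_Z$, the spectral radius of $A_{ZZ}$ is less than $1$.
Thus
\[
u_Z=(\mathrm{Id}-A_{ZZ})^{-1}\bigl((1+s)\one+A_{ZS}\,p\bigr).
\]
There are finitely many such affine maps, so $R^S$ is PL.
By Cramer's rule, the sum of the absolute values of their coefficients is at most $2^{q(N)}$, where $N$ is the size of the arena and $q$ is a fixed integer polynomial.
Take $L=2^{q(N)}$.\qed

\subsection{Proof of Lemma~\ref{lem:convexify}}\label{app:convexify}

\emph{Part 1.}
Take a finite arrangement of hyperplanes in the $(p,s)$-space on whose cells all $R^S_k$ with $k\notin S$ are affine.
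The hyperplanes whose equations involve $s$ are graphs of affine functions of $p$.
Let $h_1(p)\le\dots\le h_N(p)$ be the sorted values of these functions.
The $h_j$ are PL.
Put $h_0=-\infty$, $h_{N+1}=\infty$ and
\[
Q(p,s)=s+\sum_{j=1}^N(L^j-L^{j-1})\Bigl(\bigl(s-h_j(p)\bigr)^+-\bigl(-h_j(p)\bigr)^+\Bigr).
\]
Fix $p$.
On the interval $(h_j(p),h_{j+1}(p))$, the function $Q(p,\cdot)$ has slope $L^j$, and $R_k^S(p,\cdot)$ has a constant slope in $[1,L]$.
On the corresponding interval of values of $w_k$, the function $Q(p,s_k^S(w))$ therefore has a constant slope in $[L^{j-1},L^j]$.
These slopes are nondecreasing in $j$, which gives convexity.

\smallskip\noindent
\emph{Part 2.}
Let $f$ be affine on the cells of the arrangement of the distinct hyperplanes $\ell_j(w)=0$, for $1\le j\le N$.
Near an interior point of $\Rp^n$ that lies on the $j$th hyperplane and on no other, $f$ is an affine function plus $\gamma|\ell_j|$.
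Only finitely many values $\gamma$ occur; let $\bar\gamma$ be an integer bound on their absolute values.
If $\ell_j$ involves a variable $w_i$ with $i\notin S$, then $\gamma\ge0$, since $f$ is convex in $w_i$.
Let $D$ be the sum of $\bar\gamma|\ell_j|$ over all $\ell_j$ that involve only $w_S$.
Then $f+D$ is convex near every interior point that lies on at most one hyperplane.
So it is convex along every segment that consists of such points.
Every segment in $\Rp^n$ is a limit of such segments, so $f+D$ is convex by continuity.\qed

\subsection{Proof of stability in Theorem~\ref{thm:main}}\label{app:stability}

Let $\eps>0$, let the scheduler be $\Theta$, and let the adversary be arbitrary.

\smallskip\noindent
\emph{Return time.}
Let $q>0$ be the least positive number of the form $\mu_iP(r)$ in the game.
By~\eqref{eq:service}, in every state $x\ne0$ some transition of rate at least $q$ lowers $U$ by at least $\frac12$.
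Choose $\beta>0$ with $q(e^{\beta/2}-1)\ge\bmu+1$.
Any other transition lowers $e^{-\beta U}$ by at most $e^{-\beta U(x)}$.
Hence
\[
\Delta\bigl(e^{-\beta U}\bigr)(x)\ge e^{-\beta U(x)}\qquad\text{for }x\ne0.
\]
By~\eqref{eq:drift}, we have $\Delta U\le\bmu$ everywhere and $\Delta U\le-1$ outside a fixed finite set.
Choose $b>0$ with $be^{-\beta U}\ge\bmu+1$ on that set.
Then $f=U+b(1-e^{-\beta U})$ is nonnegative and satisfies $\Delta f(x)\le-1$ for all $x\ne0$.
By Dynkin's formula, after any history that ends in $x$, the expected time to reach $0$ is at most $f(x)$.
The state $0$ is left at a rate that is bounded below, for a state with $\norm x\le K$.
Hence $\E[T]<\infty$, which proves (b)$\Rightarrow$(c).

\smallskip\noindent
\emph{Exponential moment.}
All numbered constants below are positive and depend only on the arena.
Put $V=\sqrt{U+\eps^{-2}}$.
By Lemma~\ref{lem:prices}(3) and $\eps\le1$,
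\[
\max\{1/\eps,\ c_2(1+\norm x)\}\le V(x)\le C_1\bigl(\norm x+1/\eps\bigr).
\]
By Lemma~\ref{lem:prices}(2), applied in both directions, and Lemma~\ref{lem:prices}(3), a transition from $x$ changes $U$ by at most a constant times $1+\norm x$.
So it changes $V$ by at most some $C_2$.
Concavity of the square root, inequality~\eqref{eq:drift} and $\eps\norm x\ge\eps V/C_1-1$ give
\[
\Delta V\le\frac{\Delta U}{2V}\le\bmu\Bigl(\frac{C_3}V-c_3\eps\Bigr).
\]
Let $\theta=c_4\eps$, where $c_4=\min\{1/C_2,\ c_3/(2C_2^2)\}$.
Since $e^a\le1+a+a^2$ for $|a|\le1$,
\[
\Delta\bigl(e^{\theta V}\bigr)\le e^{\theta V}\bigl(\theta\,\Delta V+\bmu\,\theta^2C_2^2\bigr)\le\theta\bmu\,e^{\theta V}\Bigl(\frac{C_3}V-\frac{c_3\eps}2\Bigr).
\]
If $V\ge4C_3/(c_3\eps)$, the last bracket is at most $-c_3\eps/4$.
Otherwise $e^{\theta V}\le e^{4c_4C_3/c_3}$, and we use $C_3/V\le C_3\eps$.
In both cases
\[
\Delta\bigl(e^{\theta V}\bigr)\le\tfrac14c_3\,\theta\bmu\eps\,\bigl(C_4-e^{\theta V}\bigr).
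\]
By Dynkin's formula, $g(t)=\E[e^{\theta V(x(t))}]$ is absolutely continuous, with $g'\le\frac14c_3\theta\bmu\eps\,(C_4-g)$ almost everywhere.
So $g(t)\le\max\{C_4,g(0)\}$, and $g(0)\le\exp\bigl(c_4\sqrt{U(0)+1}\bigr)$.
This proves the moment bound with $c=c_2c_4$.

Against a deterministic memoryless adversary, $x(t)$ is a continuous-time Markov chain with bounded rates that starts in the positive recurrent state $0$.
It therefore converges in law to the stationary distribution $\pi$ on the class of $0$.
The bound for $\pi$ follows by Fatou's lemma.\qed

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}

We work in the original arena and put $a=A_{P_0}\ne0$.
For a selection $\tau$ consider the linear program
\[
\max\ s\quad\text{subject to}\quad
s\,a=\sum_i\sum_{\xi\in\Sigma_i}\lambda_\xi\bigl(\es i-A_{\tau(\xi)}\bigr),\quad\lambda_\xi\ge0,\quad\lambda_i\le\mu_i\ \ (i\in[n]).
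\]
It is feasible and bounded.
By scaling its solutions, we see that the slack is positive exactly when $\mu_0$ is less than the optimum for every $\tau$.
So $\mu^*$ is the least of these optima, and it is finite.
Put $\eta=\mu^*-\mu_0>0$.
The same scaling shows that
\[
\eps\ge\frac{\eta}{\mu^*}\cdot\frac{\min_{i\in[n]}\mu_i}{\mu^*+\mu_1+\dots+\mu_n}.
\]
By Theorem~\ref{thm:main} and Jensen's inequality, $J(\Theta)\le(\ln C)/(c\eps)$.
This gives the upper bound.

For the lower bound, let the adversary play a selection $\tau$ whose optimum is $\mu^*$.
By linear programming duality there are $w\in\R^n$ and $z\in\Rp^n$, independent of $\mu_0$, with
\[
a\cdot w=1,\qquad\sum_{i=1}^n\mu_iz_i=\mu^*,\qquad w_i-A_{\tau(\xi)}\cdot w\le z_i\quad\text{for all }\xi\in\Sigma_i.
\]
So $W(x)=w\cdot x$ has $\Delta W\ge-\eta$ under all actions.
Put $b=\mu_0/(16\eta)$.
For small $\eta$, no transition changes $W$ by more than $b$.
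Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,-2b]$, has second derivative $1$ on $(-2b,2b)$, and is affine on $[2b,\infty)$.
Then $0\le\varphi'\le4b$.
For an arrival $r$ we have $\E[(w\cdot r)^2]\ge(a\cdot w)^2=1$.
Using convexity for all transitions, and the second-order term for arrivals when $|W|\le b$, we get
\[
\Delta(\varphi\circ W)\ge-4b\eta+\frac{\mu_0}2\,1_{\{|W|\le b\}}=\frac{\mu_0}2\Bigl(1_{\{|W|\le b\}}-\frac12\Bigr).
\]
We may assume that $J(\Theta')<\infty$.
Then $\E\norm{x(t_j)}$ is bounded along some sequence $t_j\to\infty$, and so is $\E[\varphi(W(x(t_j)))]$.
Dynkin's formula gives
\[
\limsup_{j\to\infty}\frac1{t_j}\int_0^{t_j}\Pr\bigl(|W(x(s))|\le b\bigr)\,ds\le\frac12.
\]
Since $|W(x)|\le\norm w_\infty\norm x$, it follows that $J(\Theta')\ge b/(2\norm w_\infty)=\mu_0/(32\,\eta\,\norm w_\infty)$.\qed

\end{document}
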